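# Detection of Planted Flat Satisfiability by Counting Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Berthet and Ellenberg on the sharp threshold for detecting a planted solution in random flat satisfiability. The proof bounds the probability that two independent planted instances are equal. This one bound gives both the detection and the satisfiability thresholds, with explicit errors for all values of the parameters. We also shorten the analysis of the polynomial-time test, and find the exact threshold under light planting.

## 1 Introduction

Planted problems are a standard setting in which to compare what can be inferred from data with what can be inferred efficiently. Such a comparison starts from a statistical benchmark: the sample size at which some test, however slow, can tell a planted instance from a purely random one.

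Random satisfiability has a central place in this subject. Its presumed hardness was turned into a tool for reductions by Feige (2002). Its planted versions were studied for statistical algorithms by Feldman et al. (2013), and as a minimax testing problem by Berthet (2015). Berthet and Ellenberg (2019) replaced clauses by arbitrary flats of codimension $k$ in $\mathbb F_2^n$. Their main result (Theorem 6 there) is that detection from $m=\Delta n$ flats has a sharp threshold at

$$\Delta_k=\frac{\log(1/2)}{\log(1-2^{-k})}.$$

Their proof, the only one that we know of, goes through the number $Z$ of solutions. It computes $\mathbf E[Z]$, estimates $\mathbf E[Z^2]$ asymptotically, identifies the likelihood ratio with $Z/\mathbf E[Z]$, and bounds the total variation distance by a $\chi^2$ divergence. The satisfiability threshold is derived separately, from the Paley–Zygmund inequality.

We draw instead two planted instances, and ask how often they are equal. If the planted points differ, the instances agree no more often than two uniform ones. The planted points coincide with probability only $2^{-n}$. The Cauchy–Schwarz inequality then finishes the proof. No solutions are counted, no likelihood ratio is computed, and there is no asymptotic error term to control. The satisfiability threshold follows from the same inequality.

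Passing from collisions to total variation is the usual proof of the leftover hash lemma (Impagliazzo et al., 1989), in the form credited to Rackoff by Impagliazzo and Zuckerman (1989). That lemma has been used to compare planted and uniform instances of subset sum (Impagliazzo and Naor, 1996) and of decoding (see Debris-Alazard, 2023, Section 2.5). The affine symmetry that we use was already exploited by Berthet and Ellenberg. Falgas-Ravry et al. (2016, Corollary 3.5) give a covering threshold for random sets with pairwise negative correlations, which bears on satisfiability but not on testing. Our proofs assume none of these results.

Section 2 fixes the notation. Section 3 contains the collision bound and the satisfiability threshold, and Section 4 the main theorem. Sections 5 and 6, on the polynomial-time test and on light planting, are complements that the main theorem does not use. The proofs are collected in the appendix.

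## 2 Problem description

### 2.1 Instances of $k$-FLAT

Let $1\le k\le n$ and $m\ge1$. A *flat* is an affine subspace of $\mathbb F_2^n$ of codimension $k$, and an *instance* is a sequence $V=(V_1,\dots,V_m)$ of flats. We write $V\in\mathsf{FLAT}$ if some point lies on none of the $V_j$.

Let $F$ be the number of flats, whose value will not be needed, and $M=F^m$ the number of instances. We set

$$p=1-2^{-k},\qquad \mu=2^np^m=2^{\,n-m/\Delta_k}.$$

Limits are taken as $n\to\infty$, with $k$ and $\Delta$ fixed. When $m=\Delta n$,

$$\mu\to\infty\ \text{ if }\Delta<\Delta_k,\qquad \mu\to0\ \text{ if }\Delta>\Delta_k. \tag{1}$$

### 2.2 The detection problem

Let $q_0$ be the uniform distribution on flats, and $q_x$ the uniform distribution on flats that avoid the point $x$. The hypotheses are

$$H_0:\ V\sim\mathbf P_{\rm uni}=q_0^{\otimes m},\qquad H_1:\ V\sim\mathbf P_{\rm plant}=2^{-n}\sum_{x\in\mathbb F_2^n}q_x^{\otimes m}.$$

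The risk of a test $\psi$ is

$$R(\psi)=\mathbf P_{\rm uni}(\psi=1)\vee\mathbf P_{\rm plant}(\psi=0).$$

Tests may be randomized. This covers in particular tests that receive each flat as a uniformly random system of defining equations. We write $d_{\sf TV}(P,Q)=\frac12\sum_v|P(v)-Q(v)|$, so that $|P(\psi=1)-Q(\psi=1)|\le d_{\sf TV}(P,Q)$ for every test.

## 3 The flat-satisfiability threshold

We need only the following fact about flats.

**Lemma 1.** *Exactly $pF$ flats avoid a given point. At most $p^2F$ flats avoid both of two given distinct points.*

A draw from $q_x$ and an independent draw from $q_y$, with $y\ne x$, are therefore equal with probability at most $1/F$. This leads to our main estimate.

**Lemma 2.** *For all $n$, $m$ and $k$,*

$$d_{\sf TV}(\mathbf P_{\rm uni},\mathbf P_{\rm plant})\le\frac1{2\sqrt\mu}.$$

Planted instances are always satisfiable, so when $\mu$ is large, most uniform instances must be satisfiable too.

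**Theorem 3.** *For all $n$, $m$ and $k$,*

$$1-\frac1{2\sqrt\mu}\le\mathbf P_{\rm uni}(V\in\mathsf{FLAT})\le\mu.$$

*In particular, when $m=\Delta n$:*

- *If $\Delta<\Delta_k$, this probability tends to $1$.*
- *If $\Delta>\Delta_k$, it tends to $0$.*

This contains Theorem 4 of Berthet and Ellenberg (2019).

## 4 Detection of a planted solution

### 4.1 Optimal rate

Let $\psi_{\sf FLAT}(V)=\mathbf 1\{V\in\mathsf{FLAT}\}$. The following is the main theorem, in non-asymptotic form.

**Theorem 4.** *For all $n$, $m$ and $k$,*

$$R(\psi_{\sf FLAT})\le\mu,\qquad \frac12-\frac1{4\sqrt\mu}\le\inf_\psi R(\psi)\le\frac12,$$

*whether or not the infimum includes randomized tests. In particular, when $m=\Delta n$:*

- *If $\Delta>\Delta_k$, then $R(\psi_{\sf FLAT})\to0$.*
- *If $\Delta<\Delta_k$, then $\inf_\psi R(\psi)\to1/2$.*

Since $\mu=2^{-s}$ at $m=\Delta_k(n+s)$, the transition takes place within $O(2^k)$ flats of $\Delta_kn$. This remains true if $k$ grows with $n$.

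Our argument and the original one are both $L^2$ arguments: $M$ times our collision probability equals $\mathbf E[Z^2]/\mathbf E[Z]^2$. The saving has two sources.

First, collisions are read directly from the sampling procedure. This replaces the three lemmas on $Z$ (Lemmas 2, 3 and 5 there).

Second, the inequality of Lemma 1 has no error term, so it can simply be raised to the power $m$. The original pair computation has $2^n-2^{n-k}+1$ in place of $2^n-2^{n-k}-1$. That still gives a valid upper bound, but it hides the sign of the correlation and leaves a factor to be estimated.

### 4.2 Other planting distributions

Let $\mathcal P_{\sf FLAT}$ be the set of all distributions supported on $\mathsf{FLAT}$, and

$$\bar R(\psi)=\mathbf P_{\rm uni}(\psi=1)\vee\sup_{\mathbf P_1\in\mathcal P_{\sf FLAT}}\mathbf P_1(\psi=0).$$

**Theorem 5.** *With the infimum taken over randomized tests, all the conclusions of Theorem 4 hold for $\bar R$.*

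This contains Theorem 7 of Berthet and Ellenberg (2019).

## 5 Detection in polynomial time

The efficient test of Berthet and Ellenberg is a linearization in the manner of Arora and Ge (2011). We describe it without coordinates.

Let $\mathcal R$ be the space of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $k$. The squarefree monomials of degree at most $k$ form a basis, so its dimension is $N_k=\sum_{i\le k}\binom ni$. It contains the indicator $\mathbf 1_W$ of every flat $W$, since this is a product of $k$ affine functions.

The test $\psi_{\mathcal L}$ returns $1$ when there is a linear form $X$ on $\mathcal R$ such that

$$X(1)=1,\qquad X(\mathbf 1_{V_j})=0\quad\text{for all }j. \tag{$\mathcal L_V$}$$

This is a linear system in $N_k$ unknowns. For $m=O(n^k)$, Gaussian elimination decides it in time $O(n^{3k})$.

**Theorem 6.** *We have $R(\psi_{\mathcal L})\le2^{N_k-1}p^m$. In particular, $R(\psi_{\mathcal L})\to0$ when $m=\Delta n^k$ with $\Delta>\Delta_k$.*

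This is Theorem 9 of Berthet and Ellenberg (2019). We keep their union bound, and replace their study of polynomial coefficients by the fact that the translates of a flat partition the space.

## 6 Detection of a lightly planted solution

Fix $\pi\in(0,1)$. The distribution $\mathbf P_{{\rm plant},\pi}$ is defined like $\mathbf P_{\rm plant}$, with $q_{x,\pi}=(1-\pi)q_0+\pi q_x$ in place of $q_x$. Let $R_\pi$ be the corresponding risk.

A flat contains $x$ with probability $a=2^{-k}$ under $q_0$, and with probability $b=(1-\pi)a$ under $q_{x,\pi}$. We set

$$D=b\log\frac ba+(1-b)\log\frac{1-b}{1-a},\qquad \Delta^*_{k,\pi}=\frac{\log2}{D}.$$

Let $t(V,x)$ be the number of indices $j$ with $x\in V_j$. Let $\psi_\pi$ return $1$ when $|t(V,x)-bm|\le m^{2/3}$ for some $x$.

**Theorem 7.** *Let $m=\Delta n$.*

- *If $\Delta>\Delta^*_{k,\pi}$, then $R_\pi(\psi_\pi)\to0$.*
- *If $\Delta<\Delta^*_{k,\pi}$, then $\inf_\psi R_\pi(\psi)\to1/2$.*

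The proof counts collisions after conditioning on the number of flats that contain the planted point. Restricting in this way to typical noise is familiar from soft covering (Wyner, 1975) and from the smoothing of codes (Debris-Alazard et al., 2022).

The standard inequalities $2(a-b)^2\le D\le(a-b)^2/(a(1-a))$ give

$$\frac{(2^k-1)\log2}{\pi^2}\le\Delta^*_{k,\pi}\le\frac{2^{2k-1}\log2}{\pi^2}.$$

The right-hand side is the upper constant in Theorem 11 of Berthet and Ellenberg (2019), reached here with a different test. Their lower constant has $2^k$ in place of $2^k-1$, and is too large in general. For $k=1$ and $\pi=0.9$ it is about $1.71$, while $\Delta^*_{k,\pi}\approx1.40$. The scaling in $1/\pi^2$ that they found is unaffected.

## References

S. Arora and R. Ge. New algorithms for learning in presence of errors. *ICALP*, 2011.

Q. Berthet. Optimal testing for planted satisfiability problems. *Electronic Journal of Statistics*, 9, 2015.

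Q. Berthet and J. Ellenberg. Detection of planted solutions for flat satisfiability problems. *AISTATS*, PMLR 89:1303–1312, 2019. arXiv:1502.06144.

T. Debris-Alazard. Code-based cryptography: lecture notes. arXiv:2304.03541, 2023.

T. Debris-Alazard, L. Ducas, N. Resch and J.-P. Tillich. Smoothing codes and lattices: systematic study and new bounds. arXiv:2205.10552, 2022.

V. Falgas-Ravry, J. Larsson and K. Markström. Speed and concentration of the covering time for structured coupon collectors. arXiv:1601.04455, 2016.

U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. arXiv:1311.4821, 2013.

R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9, 1996.

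R. Impagliazzo and D. Zuckerman. How to recycle random bits. *FOCS*, 1989.

A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

## A Technical proofs

### A.1 The main theorem

**Proof of Lemma 1.** The $2^k$ translates of a flat partition $\mathbb F_2^n$, so exactly one of them contains $x$. Hence $pF$ flats avoid $x$.

Let $W\sim q_x$. The affine bijections fixing $x$ preserve $q_x$ and act transitively on the other $2^n-1$ points. These points therefore all have the same probability of lying on $W$. The probabilities add up to $|W|=2^{n-k}$, so each exceeds $2^{-k}$. Thus, of the $pF$ flats that avoid $x$, at most a fraction $p$ avoid a given $y\ne x$. ∎

**Proof of Lemma 2.** Draw $V$ and $V'$ independently from $\mathbf P_{\rm plant}$, with planted points $x$ and $x'$. Given these points, the $m$ events $V_j=V'_j$ are independent, and each has probability

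$$\frac{\#\{\text{flats avoiding }x\text{ and }x'\}}{(pF)^2}.$$

By Lemma 1, this is $1/(pF)$ if $x=x'$, and at most $1/F$ otherwise. Since $x=x'$ with probability $2^{-n}$,

$$\sum_v\mathbf P_{\rm plant}(v)^2=\mathbf P(V=V')\le\frac{2^{-n}}{(pF)^m}+\frac1{F^m}=\frac1M\Big(1+\frac1\mu\Big).$$

For any distribution $P$ on the $M$ instances, the Cauchy–Schwarz inequality gives

$$4\,d_{\sf TV}(\mathbf P_{\rm uni},P)^2\le M\sum_v\Big(P(v)-\frac1M\Big)^2=M\sum_vP(v)^2-1. \tag{2}$$

For $P=\mathbf P_{\rm plant}$, the right-hand side is at most $1/\mu$. ∎

**Proof of Theorem 3.** Each point avoids $m$ uniform flats with probability $p^m$, so a union bound gives $\mathbf P_{\rm uni}(\mathsf{FLAT})\le\mu$. The lower bound follows from Lemma 2, since $\mathbf P_{\rm plant}(\mathsf{FLAT})=1$. The limits follow from (1). ∎

**Proof of Theorem 4.** The test $\psi_{\sf FLAT}$ never errs under $\mathbf P_{\rm plant}$, so its risk is $\mathbf P_{\rm uni}(\mathsf{FLAT})\le\mu$.

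The two error probabilities of any test add up to at least $1-d_{\sf TV}(\mathbf P_{\rm uni},\mathbf P_{\rm plant})$. By Lemma 2, the larger one is at least $1/2-1/(4\sqrt\mu)$.

A fair coin has risk $1/2$. So does the deterministic test that returns $1$ on the $M/2$ instances of largest planted probability, with ties broken arbitrarily ($M$ is even because $2^k$ divides $F$). The limits follow from (1). ∎

### A.2 Complements

**Proof of Theorem 5.** We have $\bar R\ge R$, because $\mathbf P_{\rm plant}\in\mathcal P_{\sf FLAT}$. Equality holds for $\psi_{\sf FLAT}$ and for the fair coin. ∎

**Proof of Theorem 6.** Under $\mathbf P_{\rm plant}$, evaluation at the planted point solves $(\mathcal L_V)$.

Now fix one of the $2^{N_k-1}$ linear forms $X$ with $X(1)=1$. The indicators of the $2^k$ translates of any flat add up to the function $1$, so $X$ cannot vanish on all of them. Under $\mathbf P_{\rm uni}$, the form $X$ therefore solves $(\mathcal L_V)$ with probability at most $p^m$. A union bound proves the first claim.

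Every nonempty subset of $[n]$ of size at most $k$ is the set of entries of some $k$-tuple, so $N_k-1\le n^k$. For $m=\Delta n^k$, the risk is thus at most $2^{(1-\Delta/\Delta_k)n^k}$, which tends to $0$. ∎

**Proof of Theorem 7.** Let $I$ be the set of integers $t\in[0,m]$ with $|t-bm|\le m^{2/3}$. Given the planted point $x$, the variable $t(V,x)$ is binomial with parameters $m$ and $b$. By Chebyshev's inequality, it lies in $I$ with probability tending to $1$.

Let $\Omega_{x,t}=\{V:t(V,x)=t\}$. By Stirling's formula, uniformly over $t\in I$,

$$\rho_t:=\mathbf P_{\rm uni}(\Omega_{x,t})=\binom mt a^t(1-a)^{m-t}=e^{-mD+o(m)}.$$

If $\Delta D>\log2$, then $\mathbf P_{\rm uni}(\psi_\pi=1)\le\sum_{t\in I}2^n\rho_t\to0$. This proves the first claim.

Suppose now that $\Delta D<\log2$. The mass $q_{x,\pi}(W)$ depends only on whether $x\in W$. Given $x$ and $t(V,x)=t$, the instance is therefore uniform on $\Omega_{x,t}$. Hence $\mathbf P_{{\rm plant},\pi}$ is a mixture, with binomial weights, of the distributions

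$$P_t=2^{-n}\sum_x\mathrm{Unif}(\Omega_{x,t}).$$

Let $x\ne y$, $W\sim q_0$ and $c=2^n/(2^n-1)$. Condition on either $x\in W$ or $x\notin W$. By the symmetry used in Lemma 1, $y$ lies on $W$ with probability

$$\frac{2^{n-k}-\mathbf 1\{x\in W\}}{2^n-1}.$$

In both cases this is at most $ca$, and the complementary probability is at most $c(1-a)$. Multiplying over the $m$ flats and summing over membership patterns gives

$$\mathbf P_{\rm uni}(\Omega_{x,t}\cap\Omega_{y,t})\le c^m\rho_t^2.$$

Two independent draws from $P_t$ are thus equal with probability at most $2^{-n}/(\rho_tM)+c^m/M$. By (2),

$$4\,d_{\sf TV}(\mathbf P_{\rm uni},P_t)^2\le\frac1{2^n\rho_t}+c^m-1,$$

which tends to $0$ uniformly over $t\in I$. The values $t\notin I$ have total weight $o(1)$, so $d_{\sf TV}(\mathbf P_{\rm uni},\mathbf P_{{\rm plant},\pi})\to0$ by the triangle inequality. We conclude as in the proof of Theorem 4. ∎
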